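\documentclass[10pt]{article}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage{natbib}
\usepackage{fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bbf}{\bm{f}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bi}{\bm{i}}
\newcommand{\bW}{\bm{W}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
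\newcommand{\sC}{\mathsf{C}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\mad}{\hat m_{\mathtt{AD}}}

\begin{document}

\title{Nonlinear Factor Augmented Sparse Throughput Regression:\\ Minimax Rates without Identifying the Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies nonparametric regression in which each of $p$ covariates is a noisy, unknown, nonlinear function of $r$ latent factors, and the response depends on the factors and on a few covariates. The loading functions and the regression function are hierarchical compositions with dimension-adjusted smoothness $\gamma^*$. A predictor has to undo the loading map, whose inverse need not exist and need not be compositional, and the exponents of existing rates deteriorate with $r$. We show that this curse of dimensionality can be avoided. If the regression function is Lipschitz with respect to the common component of the covariates, an adaptive estimator built from ReLU networks attains the rate $n^{-\min\{2\gamma^*/(2\gamma^*+1),\,1/2\}}+(\log p)/n+1/p$ up to logarithmic factors. The factors need not be identifiable, and their distribution is arbitrary. No larger exponent is valid for all $r$. If changes in the common component are spread over the covariates, the cap $1/2$ disappears, and nonlinear factors have the same minimax rate as linear ones. In that very model, every rotation invariant method suffers from the curse of dimensionality. The proofs rest on compressing the $p$ loading functions to a random sequence of anchors, stored with decreasing precision.
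\end{abstract}

\section{Introduction}

A leading statistical explanation for the success of deep learning is that regression functions are often compositions of simple functions, and that neural networks adapt to this structure. In many applications, however, what is compositional is the mechanism that generates the covariates. A scene produces the pixels of an image, the state of a cell produces its gene expressions, and the abilities of a student produce test answers. Prediction runs in the opposite direction. This paper asks whether compositional structure in the generating direction is enough for fast rates of prediction, and answers the question in a high-dimensional factor model.

\subsection{Nonparametric regression and neural networks}

The minimax rate for estimating a $\beta$-smooth function of $r$ variables from $n$ observations is $n^{-2\beta/(2\beta+r)}$ \citep{stone}. Suppose instead that the function is composed of $t$-variate $\beta$-smooth functions with $(\beta,t)$ in a finite set $\cP$. Then neural networks attain, up to logarithmic factors, the rate
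\begin{align}\label{eq:gamma}
n^{-\frac{2\gamma^*}{2\gamma^*+1}}\qquad\text{with}\qquad \gamma^*=\min_{(\beta,t)\in\cP}\frac{\beta}{t},
\end{align}
whose exponent does not involve $r$ \citep{bauer,sh,kl}. These results take the inputs of the composition to be observed.

\subsection{Factor models}

High-dimensional covariates are commonly described by the linear factor model $\bx=\bm B\bbf+\bu$, where $\bbf\in\mathbb R^r$ is latent \citep{stock,bai}. \citet{fangu} introduced the Factor Augmented Sparse Throughput (FAST) model, in which the response is a compositional function of $\bbf$ and a few entries of $\bu$. Their FAST-NN estimator recovers a linear image of $\bbf$ by a pre-trained projection $p^{-1}\bW^\top\bx$ with $\bW\in\mathbb R^{p\times\bar r}$ and $\bar r\ge r$. For strong factors they proved that, up to logarithmic factors, the minimax rate is
\begin{align}\label{eq:fastrate}
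n^{-\frac{2\gamma^*}{2\gamma^*+1}}+\frac{\log p}{n}+\frac1p .
\end{align}
They left nonlinear factors for future work. Section E.2 of their supplement outlines an argument for the case in which one is given a matrix $\bW$ such that the projected loading map has a $\beta_*$-smooth inverse. The outlined rate has $\gamma^*\wedge(\beta_*/\bar r)$ in place of $\gamma^*$, so the curse of dimensionality returns through the inverse.

\subsection{The problem under study}

We consider the \emph{nonlinear FAST model}
\begin{align}\label{eq:model}
x_j=g_j(\bbf)+u_j\quad (j=1,\ldots,p),\qquad y=m^*(\bbf,\bx_{\cJ})+\varepsilon .
\end{align}
The loading functions $g_1,\ldots,g_p$ and the regression function $m^*$ are unknown hierarchical compositions, and $\cJ$ is a small unknown set. We call $\bg(\bbf)=(g_1(\bbf),\ldots,g_p(\bbf))$ the common component. A simple instance is $g_j(\bbf)=\phi_j(\sum_{k}\phi_{jk}(f_k))$ with unknown $\beta$-smooth univariate functions and $m^*$ of the same form, for which $\gamma^*=\beta$.

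Three difficulties arise. First, $\bg$ may have no inverse, and an inverse has no reason to be compositional. Second, the distribution of $\bx$ determines $\bbf$ at best up to a nonlinear change of coordinates \citep{hyv}. Such a change can destroy the structure of $m^*$, so it is not enough to estimate factors and then regress on them. Third, the model has $p$ unknown functions. Charging the predictor for all of them multiplies the rate \eqref{eq:gamma} by $p$.

\subsection{Contributions of the paper}

We propose the Anchored Decoder Neural Network (AD-NN) estimator. Its pre-training step only denoises the covariates. Latent coordinates are chosen afterwards, with the labels, by fitting decoders to a random sequence of denoised covariates that we call anchors. The $k$-th anchor has weight $k^{-1/2}$, so later anchors need less precision. The total complexity of the predictor then grows with $p$ only through the selection of $\cJ$.

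We prove an oracle-type inequality that makes no assumption on identifiability or on the law of $\bbf$. If $m^*$ is Lipschitz with respect to the common component, it yields, up to logarithmic factors, the rate
\begin{align}\label{eq:newrate}
n^{-\min\left\{\frac{2\gamma^*}{2\gamma^*+1},\,\frac12\right\}}+\frac{\log p}{n}+\frac1p .
\end{align}
A Lipschitz property of this kind is needed even by a statistician who knows the whole model. We show that the exponent in \eqref{eq:newrate} is the largest one valid for all $r$. If changes in the common component are also spread over the covariates, the same estimator attains \eqref{eq:fastrate}, which is minimax optimal. In the instance above, this replaces $n^{-2\beta/(2\beta+\bar r)}$ by $n^{-2\beta/(2\beta+1)}$.

We also show that the usual tools cannot deliver these rates. In a model where AD-NN attains \eqref{eq:fastrate}, every rotation invariant estimator has risk at least $n^{-O(1/r)}$. This covers regression on principal components, kernel and nearest neighbor methods based on Euclidean distances, and fully connected networks trained by gradient descent from isotropic initial weights. Estimators that see the covariates through a few linear projections, as FAST-NN does, are sub-optimal as well.

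The results are statistical. AD-NN is defined by global minimization, and we do not claim that it can be computed efficiently.

\medskip
\noindent\textbf{Organization.} Section \ref{sec:model} sets up the model and the networks. Section \ref{sec:method} defines the estimator. Section \ref{sec:theory} presents the upper and lower bounds. Related works, further discussions and all the proofs are in the supplemental material.

\medskip
\noindent\textbf{Notations.} Let $[p]=\{1,\ldots,p\}$, $a\vee b=\max\{a,b\}$ and $a\wedge b=\min\{a,b\}$. We write $a\lesssim b$ if $a\le cb$, where $c$ may depend on the same quantities as the constant in the result under discussion, and $a\asymp b$ if $a\lesssim b\lesssim a$. Vectors are in bold. For a function of $d$ variables, $\|\cdot\|_\infty$ is the supremum norm on $[-1,1]^d$. Throughout, $n\ge3$ and $r\ge1$.

\section{Model}\label{sec:model}

\subsection{Nonlinear factor augmented sparse regression}

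We observe a labelled sample $\{(\bx_i,y_i)\}_{i=1}^n$ and an unlabelled sample $\{\bx_i'\}_{i=1}^n$, all drawn independently from \eqref{eq:model}. A single sample can be split in half for this purpose. The risk of an estimator is
\[
\cR(\hat m)=\E\,|\hat m(\bx)-m^*(\bbf,\bx_\cJ)|^2 ,
\]
where $(\bbf,\bx)$ is a new draw and the expectation covers all sources of randomness. This risk is an upper bound on the excess risk over $\E[y|\bx]$.

Let $\beta\ge1$ and $k=\lceil\beta\rceil-1$. A function on $\mathbb R^t$ is \emph{$(\beta,C)$-smooth} if its partial derivatives of orders $0,\ldots,k$ are bounded by $C$, and those of order $k$ are H\"older continuous with exponent $\beta-k$ and constant $C$.

\begin{definition}[Hierarchical composition model; \citealp{kl}]
Fix $C>0$ and a finite set $\cP\subset[1,\infty)\times\mathbb N^+$. Let $\cH(d,0,\cP)$ consist of the $d$ coordinate functions. For $l\ge1$, let $\cH(d,l,\cP)$ consist of the functions $\phi(h_1,\ldots,h_t)$, where $(\beta,t)\in\cP$, $\phi$ is $(\beta,C)$-smooth and $h_1,\ldots,h_t\in\cH(d,l-1,\cP)$. Functions that agree on $[-1,1]^d$ are identified.
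\end{definition}

Let $\gamma^*$ be as in \eqref{eq:gamma}, and let $(\beta^*,t^*)$ attain the minimum there. \citet{fangu} write the regression function as $m(\bbf,\bu_\cJ)$. This is the case $m^*(\bbf,\bw)=m(\bbf,\bw-\bg_\cJ(\bbf))$ of \eqref{eq:model}. Subtraction is infinitely smooth, so the substitution enlarges $l$, $\cP$ and $C$ without changing $\gamma^*$.

\subsection{ReLU Neural Networks}

We use networks with weights of finite precision and measure their size by a code length.

\begin{definition}[Coded ReLU networks]
An element $h$ of $\cD_d$ is specified by positive integers $(t,L,N,b)$, a list of $t$ inputs from $[d]$, and a fully connected ReLU network on these inputs. The network has $L$ hidden layers of width $N$, and all its weights and biases lie in $2^{-b}\mathbb Z\cap[-2^b,2^b]$. Its scalar output is truncated to $[-1,1]$. If it has $P$ weights and biases, its code length is
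\[
\ell(h)=t\log(ed)+L+N+b+3bP .
\]
For a continuous $g:[-1,1]^d\to[-1,1]$ and $\tau>0$, let $\sC(g,\tau)=\min\{\ell(h):h\in\cD_d,\ \|h-g\|_\infty\le\tau\}$.
\end{definition}

There are at most $d^te^{3bP}$ networks with given $(t,L,N,b)$. Hence
\begin{align}\label{eq:kraft}
\sum_{h\in\cD_d}e^{-\ell(h)}\le(e-1)^{-4}<1/8 .
\end{align}
We write $\bar\sC(\tau)=p^{-1}\sum_{j=1}^p\sC(g_j,\tau)$ for the average complexity of the loading functions.

\section{Methodology}\label{sec:method}

The factors take values in $[-1,1]^r$. Here $r$ may be any upper bound on the number of factors, because adding idle coordinates affects none of Conditions \ref{c1}--\ref{c4} below. Define the grid and its log-cardinality by
\[
\cZ=\{-1,-1+1/n,\ldots,1\}^r,\qquad R=\log|\cZ|=r\log(2n+1).
\]
In every minimization, ties are broken by a fixed enumeration of the candidates. Minimizers exist, since by \eqref{eq:kraft} only finitely many candidates have a penalty below any given level.

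\subsection{Denoising via pre-trained decoders}

Given a vector $\bx\in\mathbb R^p$, put $\bx_0'=\bx$ and add it to the unlabelled sample. Fit one network to each covariate and one latent point to each observation:
\begin{align}\label{eq:stage1}
\hat\bh=\argmin_{\bh=(h_1,\ldots,h_p)\in\cD_r^p}\ \sum_{i=0}^n\min_{\bz\in\cZ}\|\bx_i'-\bh(\bz)\|_2^2+4\sum_{j=1}^p\ell(h_j).
\end{align}
The denoised vector $\hat\bc(\bx)$ is the point of $\{\hat\bh(\bz):\bz\in\cZ\}$ closest to $\bx$. The fit \eqref{eq:stage1} is repeated for each argument $\bx$, so $\hat\bc$ is a function determined by the unlabelled sample. The fitted networks and latent points are discarded, since $m^*$ may have no simple description in their coordinates.

\subsection{Fitting the regression function with anchored decoders}

Draw anchors $j_1,j_2,\ldots$ independently and uniformly from $[p]$, independently of the data. A candidate $a=(q,h_1,\ldots,h_q,\mathcal S,h_0)$ consists of an integer $q\ge1$, decoders $h_1,\ldots,h_q\in\cD_r$, a set $\mathcal S\subset[p]$ and a network $h_0\in\cD_{r+|\mathcal S|}$. It locates the latent point that best explains the anchors, and predicts from that point:
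\begin{align}\label{eq:decode}
\bz_a(\bx)=\argmin_{\bz\in\cZ}\ \max_{k\le q}\frac{|\hat c_{j_k}(\bx)-h_k(\bz)|}{\sqrt k},\qquad m_a(\bx)=h_0\big(\bz_a(\bx),\bx_{\mathcal S}\big).
\end{align}
The AD-NN estimator is $\mad=m_{\hat a}$, where
\begin{align}\label{eq:stage2}
\hat a=\argmin_a\ \sum_{i=1}^n\{y_i-m_a(\bx_i)\}^2+4\ell(a),\qquad \ell(a)=\sum_{k=0}^q\ell(h_k)+|\mathcal S|\log p .
\end{align}
Apart from $r$ and the scale of the data, it uses no knowledge of the model.

The weights $k^{-1/2}$ have a simple explanation. Suppose two common components are at root mean square distance $\tau$. They may differ by about $\tau$ in most coordinates, or by about $\tau\sqrt k$ in a fraction $1/k$ of them. In the second case about $k$ anchors are needed to see the difference, but precision $\tau\sqrt k$ is then enough.

\section{Theory}\label{sec:theory}

We begin with two regularity conditions. Their constants are normalized to one.

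\begin{condition}[Boundedness]\label{c1}
We have $\bbf\in[-1,1]^r$ and $\bx_\cJ\in[-1,1]^{|\cJ|}$. The functions $g_j$ and $m^*$ are continuous and bounded by one, and $|g_j(\bbf)-g_j(\bbf')|\le\sqrt n\,\|\bbf-\bbf'\|_\infty$ for all $j$ and all $\bbf,\bbf'\in[-1,1]^r$.
\end{condition}

\begin{condition}[Sub-Gaussian noise]\label{c2}
For all $\bv\in\mathbb R^p$ and $t\in\mathbb R$, $\E[e^{\bv^\top\bu}|\bbf]\le e^{\|\bv\|_2^2/2}$ and $\E[e^{t\varepsilon}|\bbf,\bu]\le e^{t^2/2}$.
\end{condition}

The Lipschitz bound serves only to discretize $\bbf$, and hierarchical compositions satisfy it for large $n$. Condition \ref{c2} allows dependent and heteroskedastic idiosyncratic components. By Hoeffding's lemma, its first part holds for any covariates in $[-1,1]$ that are independent given $\bbf$, with $g_j(\bbf)=\E[x_j|\bbf]$. Binary covariates are one example.

The next two conditions are stated in terms of the distance between common components,
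\[
\dd(\bbf,\bbf')=p^{-1/2}\|\bg(\bbf)-\bg(\bbf')\|_2 .
\]

\begin{condition}[Predictability]\label{c3}
For some $\Lambda\ge1$, $|m^*(\bbf,\bw)-m^*(\bbf',\bw)|\le\Lambda\,\dd(\bbf,\bbf')$ for all $\bbf,\bbf'\in[-1,1]^r$ and $\bw\in[-1,1]^{|\cJ|}$.
\end{condition}

\begin{condition}[Pervasiveness]\label{c4}
For some $A\ge1$, $\|\bg(\bbf)-\bg(\bbf')\|_\infty\le A\,\dd(\bbf,\bbf')$ for all $\bbf,\bbf'\in[-1,1]^r$.
\end{condition}

Neither condition requires $\bg$ to be injective. Both hold if $g_j$ and $m^*$ are Lipschitz and $\|\bbf-\bbf'\|_2\lesssim\dd(\bbf,\bbf')$. This covers the linear model with bounded loadings and $\lambda_{\min}(\bm B^\top\bm B)\gtrsim p$. By the Cauchy--Schwarz inequality, it also covers the case in which $p^{-1}\bW^\top\bg$ has a Lipschitz inverse for some $\bW$ with bounded entries and a bounded number of columns.

The failure of Condition \ref{c3} is measured by
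\[
\omega(\Lambda)=\E\Big[\Big(\sup_{\bbf'\in[-1,1]^r}\big\{|m^*(\bbf',\bx_\cJ)-m^*(\bbf,\bx_\cJ)|-\Lambda\,\dd(\bbf,\bbf')\big\}\Big)^2\Big].
\]
It vanishes under Condition \ref{c3}. It is small if the condition fails only for a set of $\bbf$ with small probability, such as a neighborhood of a self-intersection of $\bg$. The next proposition shows that it must also be small if a statistician who knows the model can reach the factor estimation error in \eqref{eq:fastrate} for every law of the factors.

\begin{proposition}\label{prop:necessary}
Let $\cJ=\emptyset$, and let $\bu\sim\mathcal N(0,\sigma^2\bm I_p)$ be independent of $\bbf$. Suppose that for every $\sigma\ge1$ and every law of $\bbf$ on $[-1,1]^r$, some function of $\bx$ has risk at most $\Lambda^2\sigma^2/p$. Then $\omega(3\Lambda)\le9\Lambda^2/p$ for every law of $\bbf$.
\end{proposition}

\subsection{Anchored Decoder Neural Network Estimator}

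For $q\ge1$, define
\[
\rho_q=\sup\big\{\dd^2(\bbf,\bbf'):\ q\,\dd^2(\bbf,\bbf')<4R\,\|\bg(\bbf)-\bg(\bbf')\|_\infty^2\big\},\qquad\sup\emptyset=0 .
\]
This is the largest squared distance that is carried by too few covariates for $q$ anchors to detect. Since $|g_j|\le1$,
\begin{align}\label{eq:rho}
\rho_q\le16R/q\ \text{ always},\qquad \rho_q=0\ \text{ if Condition \ref{c4} holds and }q\ge4A^2R .
\end{align}

\begin{theorem}[Oracle-type inequality for AD-NN estimator]\label{thm:oracle}
Assume Conditions \ref{c1} and \ref{c2}. For any $\Lambda\ge1$, $\tau>0$ and integer $q\ge1$, define
\[
\delta_{\mathtt s}=\frac1n\Big\{\sC(m^*,\tau)+|\cJ|\log p+\sum_{k=1}^q\bar\sC(\tau\sqrt k)\Big\},\qquad
\delta_{\mathtt f}=R\log(eq)\Big\{\tau^2+\frac{\bar\sC(\tau)}{n}+\frac Rp\Big\}.
\]
Then, for a universal constant $c$,
\[
\cR(\mad)\le c\,\big\{\omega(\Lambda)+\delta_{\mathtt s}+\Lambda^2(\delta_{\mathtt f}+\rho_q)\big\}.
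\]
\end{theorem}

The term $\delta_{\mathtt s}$ is the stochastic error of the supervised step, and $\delta_{\mathtt f}$ is the error of denoising and approximating the anchors. The $p$ loading functions are charged only through their \emph{average} complexity. The theorem applies to any loading functions that networks approximate well. For hierarchical compositions it gives the following rates.

\begin{theorem}[Optimal rate for AD-NN estimator]\label{thm:rate}
Assume Conditions \ref{c1} and \ref{c2}. Let $g_j\in\cH(r,l,\cP)$ for all $j$, $m^*\in\cH(r+|\cJ|,l,\cP)$ and $r+|\cJ|\le n$. There is a constant $c$, depending only on $(l,\cP,C)$, such that the following holds for all $p\ge1$.
\begin{itemize}
\item[(a)] Under Condition \ref{c3},
\[
\cR(\mad)\le c\,\Big\{\Lambda^2(\log n)^3\Big(r\,n^{-\min\left\{\frac{2\gamma^*}{2\gamma^*+1},\,\frac12\right\}}+\frac{r^2}{p}\Big)+\frac{|\cJ|\log p}{n}\Big\}.
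\]
\item[(b)] Under Conditions \ref{c3} and \ref{c4},
\[
\cR(\mad)\le c\,\Big\{A^2\Lambda^2(\log n)^3\Big(r\,n^{-\frac{2\gamma^*}{2\gamma^*+1}}+\frac{r^2}{p}\Big)+\frac{|\cJ|\log p}{n}\Big\}.
\]
\end{itemize}
Without Condition \ref{c3}, both bounds hold for every $\Lambda\ge1$ after adding $c\,\omega(\Lambda)$.
\end{theorem}

One estimator achieves both bounds without knowing $\gamma^*$, $\Lambda$, $A$ or $\cJ$. The number of factors does not enter the exponents. For fixed $(l,\cP,C)$ it enters the bounds polynomially, so it may grow with $n$.

\subsection{Minimax optimal lower bound}

Let $\cM(\Lambda,A)$ be the set of laws \eqref{eq:model} that satisfy Conditions \ref{c1}--\ref{c4} with $|\cJ|\le1$, $g_j\in\cH(r,l,\cP)$ and $m^*\in\cH(r+|\cJ|,l,\cP)$. Let $\cM(\Lambda,\infty)$ be the same set without Condition \ref{c4}. For the lower bounds, the composition model must be able to combine all $r$ factors.

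\begin{condition}[Richness]\label{c5}
The set $\cP$ contains a pair $(\beta,t)$ with $t\ge2$. The constant $C$ is so large that $(z_1+z_2)/2$ and $z_1z_2$ agree on $[-1,1]^2$ with $(\beta,C)$-smooth functions. Moreover, $r\ge t^*\vee2$ and $l\ge\lceil\log_2r\rceil+3$.
\end{condition}

In the next two theorems, $\beta$ is the smoothness in Condition \ref{c5}. The constant $c>0$ and the meaning of ``$n$ large enough'' depend only on $(r,l,\cP,C)$. The bounds hold for any amount of unlabelled data.

\begin{theorem}\label{thm:lower}
Assume Condition \ref{c5}. For $n$ large enough and all $p\ge1$,
\begin{align}
\inf_{\hat m}\sup_{\cM(1,\sqrt{2r})}\cR(\hat m)&\ge c\,\Big\{n^{-\frac{2\gamma^*}{2\gamma^*+1}}+\Big(\frac{\log p}{n}\wedge1\Big)+\frac1p\Big\},\label{eq:lb1}\\
\inf_{\hat m}\sup_{\cM(1,\infty)}\cR(\hat m)&\ge c\,n^{-\frac12-\frac{2\beta^2}{r}} .\label{eq:lb2}
\end{align}
The bound \eqref{eq:lb2} holds even if $m^*$ and the law of $\bbf$ are known.
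\end{theorem}

By \eqref{eq:lb1}, Theorem \ref{thm:rate}(b) is minimax optimal up to logarithmic factors for each fixed $r$. So is Theorem \ref{thm:rate}(a) when $\gamma^*\le1/2$, and in that range pervasiveness does not improve the rate. When $\gamma^*>1/2$, the minimax exponent without pervasiveness lies between $1/2$ and $1/2+2\beta^2/r$ for $p\asymp n$. Hence $\min\{2\gamma^*/(2\gamma^*+1),1/2\}$ is exactly the largest exponent that is valid for all $r$ and $l$.

\subsection{Sub-optimality of rotation invariant and linear pre-training}

Call an estimator \emph{rotation invariant} if the distribution of its prediction is unchanged when one orthogonal matrix is applied to all labelled, unlabelled and test covariate vectors. Parts (a) and (b) of the next theorem concern existing methods. Parts (c) and (d) concern our assumptions on the loadings and on the noise.

\begin{theorem}\label{thm:curse}
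Assume Condition \ref{c5}, let $n$ be large enough and let $p\ge n$.
\begin{itemize}
\item[(a)] Every rotation invariant estimator satisfies $\sup_{\cM(1,2)}\cR(\hat m)\ge c\,n^{-4\beta^2/r}$.
\item[(b)] Every estimator of the form $\hat m(\bx)=\hat\varphi(\hat\bW^\top\bx)$, with arbitrary data-dependent $\hat\varphi$ and $\hat\bW\in\mathbb R^{p\times k}$, satisfies $\sup_{\cM(1,2)}\cR(\hat m)\ge c\,(p^{-4\beta^2/r}\wedge k^{-1})$.
\item[(c)] If the loadings in $\cM(1,2)$ are instead required to be $(\beta,C)$-smooth, the minimax risk is at least $c\,n^{-4\beta^2/r}$.
\item[(d)] Replace the sub-Gaussian condition on $\bu$ in $\cM(1,2)$ by $\E[\bu|\bbf]=\bm0$, $\|\bu\|_\infty\le1$ and $\sum_{j\ne j'}|\E u_ju_{j'}|\le p$. The resulting class contains a law under which every function of $\bx$ has risk at least $c\,p^{-4\beta^2/r}$.
\end{itemize}
\end{theorem}

To compare the methods, let $p=n$ and take $r$ large. Over $\cM(1,2)$, AD-NN has the exponent $2\gamma^*/(2\gamma^*+1)$, while the exponent of a rotation invariant method is at most $4\beta^2/r$. With the width prescribed by \citet{fangu}, FAST-NN has the form in (b) with $k\lesssim n^{1/(4\gamma^*+2)}$. It is therefore polynomially sub-optimal in the nonlinear model whenever $\gamma^*>1/4$ and $r$ is large. Part (d) shows that the covariance condition which suffices for linear factors does not suffice for nonlinear ones.

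\newpage
\appendix
\begin{center}
{\Large\bf Supplemental Material}
\end{center}

\section{Organization of Supplemental Material}

Section \ref{sec:related} reviews related works, and Section \ref{sec:discussion} discusses the scope of the results. Section \ref{sec:proof-upper} proves Theorems \ref{thm:oracle} and \ref{thm:rate}. Section \ref{sec:proof-lower} proves Proposition \ref{prop:necessary} and Theorems \ref{thm:lower} and \ref{thm:curse}.

\section{Detailed Related Works}\label{sec:related}

\noindent\textbf{Nonlinear factor models.} See \citet{yalcin} for the classical theory. In high dimensions, \citet{feng} estimates the common component by local principal components and attains the optimal rate for smooth functions of $r$ variables. His analysis assumes that distances between common components control distances between factors. \citet{shenxiu} analyze autoencoders for H\"older smooth loadings. The exponents in both works depend on $r$. \citet{bo} carry the analysis of \citet{fangu} over to learned nonlinear representations, with bounds that involve the error of recovering an invertible transformation of the factors. We do not recover such a transformation, and under our conditions recovery may be impossible. Results on low intrinsic dimension \citep{nakada,nagler} impose the smoothness or the compositional structure on a function of the observed covariates.

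\medskip
\noindent\textbf{Unsupervised pre-training.} \citet{lee} show that predicting one part of the input from another gives useful features under conditional independence. Our denoised anchors are features of a similar kind. \citet{ge} analyze likelihood pre-training in general latent variable models. They assume that the law of $\bx$ determines the latent representation up to transformations that the downstream class can absorb. Their bound also involves the complexity of the entire latent variable model, which here is proportional to $p$.

\medskip
\noindent\textbf{Techniques.} The penalties and Lemma \ref{lem:select} follow the complexity regularization of \citet{barron}. Least squares over latent positions is used in graphon estimation \citep{gao} and in the training of generators \citep{glo}. Lemma \ref{lem:anchor} is a variant of precision sampling from the theory of streaming algorithms \citep{ako}. Our contribution there is to use it to compress a latent variable model and to assign precision to the decoders. The transition at $\gamma^*=1/2$ parallels the one for the entropy of convex hulls \citep{ckp}. The use of rotation invariance to prove lower bounds goes back to \citet{ng}.

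\section{More Discussions}\label{sec:discussion}

\noindent\textbf{Comparison with the linear theory.} For linear factors, the theorem of \citet{fangu} has better logarithmic factors than Theorem \ref{thm:rate}, holds with high probability, and restricts the dependence within $\bu$ only through covariances. Their outline for nonlinear factors does not ask for compositional loadings, but takes a suitable $\bW$ as given. So neither set of assumptions contains the other.

\medskip
\noindent\textbf{What remains open.} We have not optimized the logarithmic factors or the dependence on $r$, $\Lambda$ and $A$. In particular, we make no claim of optimality for weak factors, where $\Lambda$ diverges. For fixed $r$ and $\gamma^*>1/2$, the exponent without pervasiveness is determined only up to $2\beta^2/r$. We also do not know whether the refitting in \eqref{eq:stage1} can be replaced by a single fit.

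\section{Proofs for the AD-NN estimator}\label{sec:proof-upper}

\subsection{Technical Lemmas}

The first lemma handles both penalized least squares problems.

\begin{lemma}\label{lem:select}
Let $a$ range over a countable set, and let $\sum_ae^{-\ell(a)}\le1$. Let $Q(a)$ be integrable random variables and $V(a)\ge0$ uniformly bounded numbers such that $\E\exp[\{V(a)-Q(a)\}/4]\le1$ for each $a$. If $\hat a$ minimizes $Q(a)+4\ell(a)$, then $\E V(\hat a)\le\inf_a\{\E Q(a)+4\ell(a)\}$.
\end{lemma}

\begin{proof}
Fix $a^\circ$. By the definition of $\hat a$,
\[
\E\exp\Big\{\frac{V(\hat a)-Q(a^\circ)-4\ell(a^\circ)}4\Big\}\le\sum_a\E\exp\Big\{\frac{V(a)-Q(a)-4\ell(a)}4\Big\}\le1 .
\]
Jensen's inequality gives the claim.
\end{proof}

The second lemma bounds the denoising error at a new observation, averaged over the covariates.

\begin{lemma}\label{lem:denoise}
Under Conditions \ref{c1} and \ref{c2}, for every $\tau>0$ and a universal constant $c$,
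\[
p^{-1}\E\|\hat\bc(\bx)-\bg(\bbf)\|_2^2\le c\,\Delta,\qquad\text{where}\quad\Delta=\tau^2+\bar\sC(\tau)/n+R/p .
\]
\end{lemma}

\begin{proof}
Let $\bbf_0',\ldots,\bbf_n'$ be the factors of $\bx_0'=\bx,\bx_1',\ldots,\bx_n'$, and condition on them. Let $\bm\Theta$ and $\bm U$ be the $(n+1)\times p$ matrices with rows $\bg(\bbf_i')$ and $\bx_i'-\bg(\bbf_i')$. For $a=(\bh,\bz_0,\ldots,\bz_n)\in\cD_r^p\times\cZ^{n+1}$, let $\bm\Theta_a$ have rows $\bh(\bz_i)$, and put $\bm D_a=\bm\Theta_a-\bm\Theta$. Define
\[
Q(a)=\|\bm D_a\|_F^2-2\langle\bm U,\bm D_a\rangle,\qquad V(a)=\tfrac12\|\bm D_a\|_F^2,\qquad\ell(a)=\sum_{j=1}^p\ell(h_j)+(n+1)R .
\]
Then $\sum_ae^{-\ell(a)}\le1$, and the solution of \eqref{eq:stage1} with its latent points minimizes $Q+4\ell$. By Condition \ref{c2} and the independence of the rows,
\[
\E\exp[\{V(a)-Q(a)\}/4]=\E\exp\big\{\tfrac12\langle\bm U,\bm D_a\rangle-\tfrac18\|\bm D_a\|_F^2\big\}\le1 .
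\]
Apply Lemma \ref{lem:select}, and compare with the candidate in which $h_j$ attains $\sC(g_j,\tau)$ and $\bz_i$ is a grid point nearest to $\bbf_i'$. For this candidate the entries of $\bm D_a$ are at most $\tau+n^{-1/2}$ in absolute value, by Condition \ref{c1}. Since $\bm U$ has mean zero and $\bar\sC(\tau)\ge1$,
\[
\frac{\E\|\bm D_{\hat a}\|_F^2}{(n+1)p}\le2(\tau+n^{-1/2})^2+\frac{8\bar\sC(\tau)}{n+1}+\frac{8R}p\lesssim\Delta .
\]
Now remove the conditioning. The fit $\hat\bh$ is a symmetric function of $n+1$ i.i.d.\ observations, and each fitted row is obtained from $\hat\bh$ and its own observation by the same rule. So all rows of $\bm D_{\hat a}$ have the same distribution. Row $0$ is $\hat\bc(\bx)-\bg(\bbf)$.
\end{proof}

The third lemma shows that the weighted anchors control the distance between common components, simultaneously for all pairs of grid points. Let
\[
D_q(\bz,\bz')=\max_{k\le q}k^{-1/2}|g_{j_k}(\bz)-g_{j_k}(\bz')| .
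\]

\begin{lemma}\label{lem:anchor}
For each $q\ge1$, with probability at least $1-1/n$ over the anchors,
\[
\dd^2(\bz,\bz')\le4R\,D_q^2(\bz,\bz')+\rho_q\qquad\text{for all }\bz,\bz'\in\cZ .
\]
\end{lemma}

\begin{proof}
Only pairs with $\dd^2(\bz,\bz')>\rho_q$ need to be considered. Fix such a pair and let $t=\dd^2(\bz,\bz')/(4R)>0$. For $j$ uniform on $[p]$, put $\xi=\{g_j(\bz)-g_j(\bz')\}^2/t$. Then $\E\xi=4R$. The pair does not belong to the set that defines $\rho_q$, so $\xi\le q$. Therefore
\[
\sum_{k=1}^q\PP(\xi>k)=\sum_{k=1}^\infty\PP(\xi>k)\ge\E\xi-1=4R-1 .
\]
The anchors are independent, and so
\[
\PP\{D_q^2(\bz,\bz')\le t\}=\prod_{k=1}^q\{1-\PP(\xi>k)\}\le e^{1-4R}.
\]
There are at most $e^{2R}$ pairs, and $e^{1-2R}\le e^{-R}\le1/n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:oracle}}

\noindent{\sc Step 1. Reduce to a Single Candidate.} Condition on the unlabelled sample and the anchors, so that every $m_a$ is a fixed function. By \eqref{eq:kraft}, the code lengths in \eqref{eq:stage2} satisfy
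\[
\sum_ae^{-\ell(a)}\le(1+1/p)^p\sum_{q\ge1}8^{-(q+1)}\le1 .
\]
Let $e_a=m_a(\bx)-m^*(\bbf,\bx_\cJ)\in[-2,2]$, and let $e_{a,i}$ be its value at the $i$-th labelled observation. Put
\[
Q(a)=\sum_{i=1}^n(e_{a,i}^2-2\varepsilon_ie_{a,i}),\qquad V(a)=\frac n4\,\E e_a^2 .
\]
Then $\hat a$ minimizes $Q+4\ell$. By Condition \ref{c2} and the inequality $e^{-t}\le1-t/2$ on $[0,1]$,
\[
\E\exp\{-(e_a^2-2\varepsilon e_a)/4\}\le\E\exp(-e_a^2/8)\le\exp(-\E e_a^2/16).
\]
So Lemma \ref{lem:select} applies. After removing the conditioning, we obtain
\begin{align}\label{eq:step1}
\cR(\mad)\le4\,\E e_{a^\circ}^2+16\,\E\ell(a^\circ)/n
\end{align}
for any candidate $a^\circ$ that depends only on the anchors.

\medskip
\noindent{\sc Step 2. Choose the Candidate.} Let $a^\circ$ have $q$ decoders, with $h_k$ attaining $\sC(g_{j_k},\tau\sqrt k)$. Take $\mathcal S=\cJ$, and let $h_0$ attain $\sC(m^*,\tau)$. Each anchor is uniform on $[p]$, so $\E\ell(a^\circ)=n\delta_{\mathtt s}$.

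\medskip
\noindent{\sc Step 3. Bound the Decoding Error.} Let $\bar\bbf$ be a grid point nearest to $\bbf$, so that $\dd^2(\bar\bbf,\bbf)\le1/n\le\Delta$. Let $\tilde\bz=\bz_{a^\circ}(\bx)$ and
\[
\zeta=\max_{k\le q}k^{-1/2}|\hat c_{j_k}(\bx)-g_{j_k}(\bar\bbf)| .
\]
The anchors are independent of $(\hat\bc(\bx),\bbf)$. Bounding the maximum by the sum and using Lemma \ref{lem:denoise}, we find
\[
\E\zeta^2\le\sum_{k=1}^q\frac1k\cdot\frac1p\,\E\|\hat\bc(\bx)-\bg(\bar\bbf)\|_2^2\lesssim\log(eq)\,\Delta .
\]
We have $k^{-1/2}\|h_k-g_{j_k}\|_\infty\le\tau$ for every $k\le q$. Hence the criterion in \eqref{eq:decode} is at most $\zeta+\tau$ at $\bar\bbf$, and therefore also at its minimizer $\tilde\bz$. Passing from $g_{j_k}(\tilde\bz)$ to $h_k(\tilde\bz)$, then to $\hat c_{j_k}(\bx)$ and then to $g_{j_k}(\bar\bbf)$ gives
\[
D_q(\tilde\bz,\bar\bbf)\le\tau+(\zeta+\tau)+\zeta .
\]
Lemma \ref{lem:anchor} is uniform over pairs, so it applies to the random pair $(\tilde\bz,\bar\bbf)$. On its exceptional event we use $\dd^2\le4$. Thus
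\begin{align}\label{eq:step3}
\E\,\dd^2(\tilde\bz,\bbf)\le2\Big\{16R\,\E(\zeta+\tau)^2+\rho_q+\frac4n\Big\}+\frac2n\lesssim\delta_{\mathtt f}+\rho_q .
\end{align}

\medskip
\noindent{\sc Step 4. Conclude.} We have $|e_{a^\circ}|\le\tau+|m^*(\tilde\bz,\bx_\cJ)-m^*(\bbf,\bx_\cJ)|$. The last term is at most $\Lambda\,\dd(\tilde\bz,\bbf)$ plus the supremum in the definition of $\omega(\Lambda)$. Hence
\[
\E e_{a^\circ}^2\le3\{\tau^2+\Lambda^2\,\E\,\dd^2(\tilde\bz,\bbf)+\omega(\Lambda)\}.
\]
Combining this with \eqref{eq:step1}, \eqref{eq:step3} and $\tau^2\le\delta_{\mathtt f}$ completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:rate}}

We use the approximation theorem in Section 4.2 of \citet{fangu}, in the following form. For each $(t,l,\cP,C)$ there is a constant $c$ with the following property. For every $g\in\cH(t,l,\cP)$ and every integer $N\ge2$, some ReLU network with depth at most $c$, width at most $cN$ and weights bounded by $cN^c$ approximates $g$ on $[-1,1]^t$ with uniform error at most $cN^{-2\gamma^*}$.

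\medskip
\noindent{\sc Step 1. Bound the Code Lengths.} We claim that if $g\in\cH(d,l,\cP)$, $\|g\|_\infty\le1$ and $d\le n$, then
\begin{align}\label{eq:code}
\sC(g,\tau)\lesssim\tau^{-1/\gamma^*}\log n\qquad\text{for }n^{-1/2}\le\tau\le2 .
\end{align}
The function $g$ depends on at most $(\max_{(\beta,t)\in\cP}t)^l$ coordinates. Listing them costs $O(\log n)$, and the approximation theorem applies to them with a constant free of $d$. Choose $N\asymp\tau^{-1/(2\gamma^*)}$ so that the error is at most $\tau/2$. The network has $P\lesssim N^2\asymp\tau^{-1/\gamma^*}$ weights.

Consider two networks with $L$ hidden layers, all layers of size at most $W$, and weights bounded by $B\ge1$. Suppose corresponding weights differ by at most $\eta$. On the cube, the units of layer $k$ are bounded by $\{B(W+1)\}^k$, and each layer is $BW$-Lipschitz in the maximum norm. Replacing one layer at a time shows that the outputs differ by at most $(L+1)\{B(W+1)\}^{L+1}\eta$. Hence rounding the weights to multiples of $2^{-b}$, with a suitable $b\lesssim\log n$, changes the output by at most $\tau/2$. Truncation does not increase the error. This proves \eqref{eq:code}.

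\medskip
\noindent{\sc Step 2. Prove Part (a).} Let $\theta=2\vee(1/\gamma^*)$ and $\alpha=2/(2+\theta)=\min\{2\gamma^*/(2\gamma^*+1),1/2\}$. Take $\tau^2=n^{-\alpha}$ and $q=\lceil\tau^{-2}\rceil\le n$. Then $\tau^{-\theta}=n^{1-\alpha}$, and $\tau\sqrt k\in[n^{-1/2},2]$ for $k\le q$. By \eqref{eq:code} and $\theta\ge2$,
\[
\sum_{k=1}^q\bar\sC(\tau\sqrt k)\lesssim\log n\sum_{k=1}^q(\tau\sqrt k)^{-\theta}\le n^{1-\alpha}\log n\sum_{k=1}^q\frac1k\lesssim n^{1-\alpha}(\log n)^2 .
\]
Likewise $\sC(m^*,\tau)\vee\bar\sC(\tau)\lesssim n^{1-\alpha}\log n$. Since $R\lesssim r\log n$, these bounds and \eqref{eq:rho} give
\[
\delta_{\mathtt s}\lesssim n^{-\alpha}(\log n)^2+\frac{|\cJ|\log p}n,\qquad\delta_{\mathtt f}+\rho_q\lesssim(\log n)^3\Big(rn^{-\alpha}+\frac{r^2}p\Big).
\]
Theorem \ref{thm:oracle} now yields (a) with the additional term $c\,\omega(\Lambda)$, which vanishes under Condition \ref{c3}.

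\medskip
\noindent{\sc Step 3. Prove Part (b).} Let $\alpha=2\gamma^*/(2\gamma^*+1)$, $\tau^2=n^{-\alpha}$ and $q=\lceil4A^2R\rceil$. Then $\rho_q=0$ by \eqref{eq:rho}, and $\log(eq)\lesssim A^2\log n$. By \eqref{eq:code}, $\sC(m^*,\tau)\vee\bar\sC(\tau)\lesssim n^{1-\alpha}\log n$. The function $\bar\sC$ is nonincreasing, so the sum in $\delta_{\mathtt s}$ is at most $q\,\bar\sC(\tau)$. Therefore
\[
\delta_{\mathtt s}\lesssim A^2rn^{-\alpha}(\log n)^2+\frac{|\cJ|\log p}n,\qquad\delta_{\mathtt f}\lesssim A^2(\log n)^3\Big(rn^{-\alpha}+\frac{r^2}p\Big),
\]
and Theorem \ref{thm:oracle} yields (b).\qed

\section{Proofs of the lower bound results}\label{sec:proof-lower}

We repeatedly use the two-point bound. Suppose a target equals $\eta$ or $-\eta$ with equal probability, and the observation has law $P_+$ or $P_-$ accordingly. Since $(t-\eta)^2+(t+\eta)^2\ge2\eta^2$, every estimator of the target has mean squared error at least
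\begin{align}\label{eq:twopoint}
\eta^2\{1-\mathrm{TV}(P_+,P_-)\}\ge\eta^2\Big\{1-\sqrt{\mathrm{KL}(P_+\|P_-)/2}\Big\}.
\end{align}
Unless stated otherwise, $\cJ=\emptyset$, and $\bbf$, $\bu\sim\mathcal N(0,\bm I_p)$ and $\varepsilon\sim\mathcal N(0,1)$ are independent. The loadings constructed below have Lipschitz constants free of $n$, so they satisfy Condition \ref{c1} for large $n$.

\subsection{Proof of Proposition \ref{prop:necessary}}

Fix $\bz,\bz'\in[-1,1]^r$. Let $\bbf$ be uniform on these two points, and let $\sigma=1\vee\{\sqrt p\,\dd(\bz,\bz')\}$. The two conditional laws of $\bx$ have divergence $p\,\dd^2(\bz,\bz')/(2\sigma^2)\le1/2$. By \eqref{eq:twopoint}, every predictor has risk at least $|m^*(\bz)-m^*(\bz')|^2/8$. The hypothesis therefore gives $|m^*(\bz)-m^*(\bz')|\le3\Lambda\{\dd(\bz,\bz')\vee p^{-1/2}\}$, which implies the claim.\qed

\subsection{The cell model}

Assume Condition \ref{c5}. Call $K$ \emph{admissible} if $K=M^r$, where $M\ge2$ is a power of two. Divide $[-1,1]^r$ into $K$ congruent cubic cells, indexed by $\bi\in\{0,\ldots,M-1\}^r$. A \emph{product sign} is a function $\chi(\bi)=\prod_{k=1}^r\chi_k(i_k)$ with $\chi_k(i)\in\{\pm1\}$.

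\begin{lemma}\label{lem:bump}
For each admissible $K$, there are a number $a_0\in(0,1]$ with $a_0\asymp K^{-2\beta^2/r}$ and functions $b_{\bi}:[-1,1]^r\to[0,1]$ with the following properties. The $b_{\bi}$ are translates of each other. Each $b_{\bi}$ is supported inside cell $\bi$ and equals one on a subcube, called its core, of relative volume $4^{-r}$. For $0<a\le a_0$:
\begin{itemize}
\item[(i)] $a\,b_{\bi}\in\cH(r,l,\cP)$, and $a\sum_{\bi}\chi(\bi)b_{\bi}\in\cH(r,l,\cP)$ for every product sign $\chi$;
\item[(ii)] $a\sum_{\bi}\chi(\bi)b_{\bi}$ is $(\beta,C)$-smooth for arbitrary signs $\chi(\bi)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $s_k=M(f_k+1)/2\in[0,M]$. Call a function \emph{elementary} if it equals $\Phi(\sum_{k=1}^r\phi_k(s_k))$, where the derivatives of $\Phi,\phi_1,\ldots,\phi_r$ of orders $0,\ldots,\lceil\beta\rceil$ are bounded by a constant depending only on $(r,\beta)$. If $\phi$ has such bounded derivatives and $0<w\le1$, then $t\mapsto cw^\beta\phi(t/w)$ is $(\beta,C)$-smooth and bounded by one, for a small constant $c$ free of $w$.

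So a first level of composition can compute $c_1M^{-\beta}\phi_k(s_k)$ for each $k$. After padding with zero functions, $\lceil\log_2r\rceil$ levels of pairwise averages give $w\sum_k\phi_k(s_k)$ with $w\asymp M^{-\beta}$ and $w\le1$. One more level applies $t\mapsto c_2w^\beta\Phi(t/w)$. A final level multiplies two such outputs and scales the product by any number in $[0,1]$. Averaging a function with itself fills any remaining levels. Hence $aF_1F_2\in\cH(r,l,\cP)$ for all elementary $F_1,F_2$ and all $0<a\le c_3M^{-2\beta^2}$.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals one on $[-1/8,1/8]$ and vanishes outside $(-1/4,1/4)$. Fix a smooth $\Phi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,r-1]$ and equals one on $[r,\infty)$. Define
\[
b_{\bi}(\bbf)=\Phi\Big(\sum_{k=1}^r\psi\big(s_k-i_k-\tfrac12\big)\Big).
\]
This function is elementary. It vanishes unless all $r$ summands are positive, which gives the claim about its support. It equals one when $|s_k-i_k-1/2|\le1/8$ for all $k$, which defines the core. For a product sign $\chi$,
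\[
\sum_{\bi}\chi(\bi)b_{\bi}(\bbf)=\Phi\Big(\sum_{k=1}^r\sum_{i=0}^{M-1}\psi\big(s_k-i-\tfrac12\big)\Big)\cdot\cos\Big(\pi\sum_{k=1}^r\ \sum_{i:\chi_k(i)=-1}\psi\Big(\frac{s_k-i-1/2}{2}\Big)\Big).
\]
Indeed, the first factor equals $\sum_{\bi}b_{\bi}$, and the second equals $\chi(\bi)$ on the support of $b_{\bi}$. In each inner sum at most one term is nonzero at any point, so both factors are elementary. The constant one is elementary too, and (i) follows.

For arbitrary signs, the derivatives of $\sum_{\bi}\chi(\bi)b_{\bi}$ of order $k\le\lceil\beta\rceil$ are $O(M^k)$, because the supports are disjoint. So (ii) holds for $a\le c_4M^{-\beta}$. Take $a_0=(c_3\wedge c_4\wedge1)M^{-2\beta^2}$.
\end{proof}

Let $\chi_0(\bi)=1$ if $i_1<M/2$ and $\chi_0(\bi)=-1$ otherwise. This is a product sign. Match each cell $\bi$ having $i_1<M/2$ with the cell $\bi+(M/2,0,\ldots,0)$, so that the cells form $K/2$ pairs. Let $\bv_{\bi}\in\mathbb R^p$ be orthogonal \emph{codewords} of a common length $\nu$, and let $\eta>0$. The \emph{cell model} is
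\begin{align}\label{eq:cell}
\bbf\sim\mathrm{Unif}[-1,1]^r,\qquad\bg(\bbf)=\sum_{\bi}b_{\bi}(\bbf)\bv_{\bi},\qquad m^*(\bbf)=\eta\sum_{\bi}\chi_0(\bi)b_{\bi}(\bbf).
\end{align}
For any $\bbf,\bbf'$, the vector $\bm\delta=(b_{\bi}(\bbf)-b_{\bi}(\bbf'))_{\bi}$ has at most two nonzero entries. Hence $|m^*(\bbf)-m^*(\bbf')|\le\sqrt2\,\eta\|\bm\delta\|_2$, while $\dd(\bbf,\bbf')=\nu\|\bm\delta\|_2/\sqrt p$. So Condition \ref{c3} holds with $\Lambda=1$ whenever $2\eta^2\le\nu^2/p$.

Suppose $K\le p$ and $0<a\le a_0$, and put $\kappa=\lfloor p/K\rfloor\ge p/(2K)$. We use two codes. In both, the $p-\kappa K$ unused covariates have loading zero.

\medskip
\noindent\emph{Sparse code.} Each function $a\,b_{\bi}$ is the loading of $\kappa$ covariates, and $\eta=a/(2\sqrt K)$. Then $\nu^2=\kappa a^2\ge2p\eta^2$, so the law belongs to $\cM(1,\infty)$.

\medskip
\noindent\emph{Hadamard code.} Identify $\{0,\ldots,M-1\}$ with the group $\mathbb F_2^{\log_2M}$. The $K$ characters $\chi$ of its $r$-th power are product signs, and they satisfy $\sum_\chi\chi(\bi)\chi(\bi')=K1\{\bi=\bi'\}$. Each function $a\sum_{\bi}\chi(\bi)b_{\bi}$ is the loading of $\kappa$ covariates, and $\eta=a/2$. Then $\nu^2=\kappa Ka^2\ge pa^2/2=2p\eta^2$. Also $\|\bg(\bbf)-\bg(\bbf')\|_\infty\le\sqrt2\,a\|\bm\delta\|_2\le2\,\dd(\bbf,\bbf')$. So the law belongs to $\cM(1,2)$.

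\medskip
For $\bm\theta\in\{\pm1\}^{K/2}$, indexed by the pairs, let $P_{\bm\theta}$ be the law \eqref{eq:cell} after exchanging the two codewords in every pair whose sign is $-1$. The function $m^*$ is unchanged. The verifications of Conditions \ref{c3} and \ref{c4} above do not depend on which codeword is assigned to which cell.

\begin{lemma}\label{lem:swap}
If $8n\eta^2\le K$, then every estimator has risk at least $4^{-r}\eta^2/2$ under some $P_{\bm\theta}$, whatever the size of the unlabelled sample.
\end{lemma}

\begin{proof}
Let $\theta(\bbf)$ be the sign of the pair containing $\bbf$. If $\theta(\bbf)=-1$, let $\tilde\bbf$ be the translate of $\bbf$ to the other cell of its pair. Otherwise let $\tilde\bbf=\bbf$. Under $P_{\bm\theta}$, the vector $\tilde\bbf$ is uniform, $\bx=\sum_{\bi}b_{\bi}(\tilde\bbf)\bv_{\bi}+\bu$, and $m^*(\bbf)=\theta(\tilde\bbf)m^*(\tilde\bbf)$. In particular, the law of $(\tilde\bbf,\bx)$ does not depend on $\bm\theta$.

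Reveal $\tilde\bbf$ for every observation, and draw $\bm\theta$ uniformly. With probability $4^{-r}$, the test point $\tilde\bbf$ lies in a core. Condition on such a test point, on its covariates and on the signs of all other pairs. The target is then $\pm\eta$ with equal probability. The two corresponding regression functions differ by at most $2\eta$, and only on a set of probability $2/K$. So the two laws of the data have divergence at most $4n\eta^2/K\le1/2$. By \eqref{eq:twopoint}, the conditional mean squared error is at least $\eta^2/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Steps 1--3 adapt the lower bounds of \citet{fangu} to our class. Together they prove \eqref{eq:lb1}.

\medskip
\noindent{\sc Step 1. Factor Estimation Error.} Take $g_j(\bbf)=f_1$ for all $j$ and $m^*(\bbf)=f_1$. Let $f_1=\pm1/(2\sqrt p)$ with equal probability. This law belongs to $\cM(1,1)$. The two conditional laws of $\bx$ have divergence $1/2$, so by \eqref{eq:twopoint} every predictor has risk at least $1/(8p)$. This also proves \eqref{eq:lb1} when $p$ is bounded by a constant, so in the next two steps we may take $p$ large.

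\medskip
\noindent{\sc Step 2. Estimating a Function.} Let $\bbf$ be uniform. Let each of $f_1,\ldots,f_{t^*}$ be the loading of $\lfloor p/t^*\rfloor$ covariates, and set the remaining loadings to zero. Then $\dd^2(\bbf,\bbf')\ge\sum_{k\le t^*}(f_k-f_k')^2/(2t^*)$, so Condition \ref{c4} holds with $A=\sqrt{2r}$. For a small constant $c_1$, every $(\beta^*,c_1)$-smooth function of $(f_1,\ldots,f_{t^*})$ is a permitted $m^*$ and satisfies Condition \ref{c3} with $\Lambda=1$. Even when $\bbf$ is revealed, the minimax risk over these functions is of order $n^{-2\beta^*/(2\beta^*+t^*)}=n^{-2\gamma^*/(2\gamma^*+1)}$ \citep{stone}.

\medskip
\noindent{\sc Step 3. Variable Selection.} Let $\bg=\bm0$, and let $\bu$ be uniform on $[-1,1]^p$. Consider the $p$ regression functions $\eta x_j$, where $\eta^2=1\wedge\{(\log p)/n\}$. Conditions \ref{c3} and \ref{c4} hold trivially. Any two of these functions are at squared $L_2$ distance $2\eta^2/3$, and the laws of the data have divergence $n\eta^2/3\le(\log p)/3$. Fano's inequality gives a lower bound of order $\eta^2$.

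\medskip
\noindent{\sc Step 4. The Cost of Dropping Pervasiveness.} Let $K$ be the smallest admissible number with $K\ge\sqrt{2n}$, so that $K\asymp\sqrt n$. If $K>p$, then Step 1 gives a lower bound of order $1/p\gtrsim n^{-1/2}$. Otherwise use the sparse code with $a=a_0$. Exchanging codewords only permutes the loading functions, so every $P_{\bm\theta}$ belongs to $\cM(1,\infty)$. Moreover, $8n\eta^2=2na_0^2/K\le K$. By Lemma \ref{lem:swap}, the minimax risk is at least a constant times
\[
a_0^2/K\asymp K^{-1-4\beta^2/r}\asymp n^{-1/2-2\beta^2/r}.
\]
In both cases $m^*$ and the law of $\bbf$ are fixed. This proves \eqref{eq:lb2}.\qed

\subsection{Proof of Theorem \ref{thm:curse}}

All four parts use the Hadamard code.

\medskip
\noindent{\sc Step 1. Parts (a) and (c).} Let $K$ be the largest admissible number with $K\le n$, so that $K>2^{-r}n$. Take $a=2^{-r}a_0$. Then $8n\eta^2=2na^2\le K$. By Lemma \ref{lem:swap}, every estimator has risk of order at least $a^2\asymp n^{-4\beta^2/r}$ under some $P_{\bm\theta}$.

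By Lemma \ref{lem:bump}(ii), every $P_{\bm\theta}$ has $(\beta,C)$-smooth loadings. This proves (c).

For (a), recall that the codewords are orthogonal and have equal length. So some orthogonal matrix performs the exchanges prescribed by $\bm\theta$, and it preserves the law of $\bu$. Applying this matrix to the covariates turns the original cell model into $P_{\bm\theta}$. A rotation invariant estimator therefore has the same risk under every $P_{\bm\theta}$ as under the original cell model, which belongs to $\cM(1,2)$.

\medskip
\noindent{\sc Step 2. Part (b).} Let $K$ be the largest admissible number with $K\le p$, so that $\kappa<2^r$. Take $a^2=a_0^2\wedge(4k\kappa)^{-1}$. Condition on the fitted estimator, and let $\bm\Pi$ be the orthogonal projection onto the column space of $\hat\bW$. The differences $\bv_{\bi}-\bv_{\bi'}$ over the $K/2$ pairs $\{\bi,\bi'\}$ are orthogonal and have squared length $2\nu^2$. Since $\bm\Pi$ has rank at most $k$,
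\[
\frac2K\sum_{\{\bi,\bi'\}}\|\bm\Pi(\bv_{\bi}-\bv_{\bi'})\|_2^2\le\frac{4k\nu^2}K=4k\kappa a^2\le1 .
\]
Given that $\bbf$ lies in one of the two cores of a pair, the target is $\pm\eta$ with equal probability. The two laws of $\bm\Pi\bx$ have divergence $\|\bm\Pi(\bv_{\bi}-\bv_{\bi'})\|_2^2/2$, and the prediction is a function of $\bm\Pi\bx$. Apply \eqref{eq:twopoint} and average over the pairs using Jensen's inequality. The risk is at least $4^{-r}\eta^2/2\asymp p^{-4\beta^2/r}\wedge k^{-1}$.

\medskip
\noindent{\sc Step 3. Part (d).} Keep $K$ as in Step 2 and take $a=2^{-r}a_0$. Let $\bu=\xi\bv_{\bm I}$, where $\xi$ is a uniform sign, $\bm I$ is a uniform cell index, and $\xi,\bm I,\bbf$ are independent. Then $\E[\bu|\bbf]=\bm0$ and $\|\bu\|_\infty\le1$. The covariance $\E u_ju_{j'}$ equals $a^2$ if $j$ and $j'$ carry the same character, and it is zero otherwise. So $\sum_{j\ne j'}|\E u_ju_{j'}|\le p\kappa a^2\le p$.

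Consider the event that $\xi=1$, that $\bbf$ lies in the core of some cell $\bi$, and that $\chi_0(\bm I)\ne\chi_0(\bi)$. It has probability $4^{-r}/4$. Given this event, $(\bi,\bm I)$ has the same law as $(\bm I,\bi)$. Exchanging the two indices leaves $\bx=\bv_{\bi}+\bv_{\bm I}$ unchanged and reverses the sign of $m^*(\bbf)=\eta\chi_0(\bi)$. Hence every function of $\bx$ has conditional mean squared error at least $\eta^2$, and risk at least $4^{-r}\eta^2/4\asymp p^{-4\beta^2/r}$.\qed

\end{document}
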